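# Exact Privacy–Accuracy Trade-offs for Secure Multiplication and Multi-Server Inference via Adaptive Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-server computation lets data owners outsource the evaluation of a model: each server works on a noisy share of the data, and the answers are added up. Correlating the noise across shares gives Differential Privacy (DP) against colluding servers while letting part of the noise cancel. The best accuracy of such protocols has remained open even for a product of $M$ numbers. With $N$ servers, of which $T<N$ may collude, it was known only for $N>(M-1)T$. In this paper, we determine it for all parameters. The optimal relative mean squared error is
$$\Pr\big[\mathrm{Bin}(M,\alpha)\ge\lceil N/T\rceil\big],$$
where $\alpha$ is the optimal relative error for releasing one input privately. Following recent work on privacy accounting in decentralized learning, we represent the knowledge of each coalition by an orthogonal projection. We then choose among these projections adaptively, one input at a time. The same inequality gives the exact trade-off, under any collusion structure, for every square-integrable model of Gaussian data shared by a matrix mechanism, and for every function of uniform bits shared by arbitrary local encoders.

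## 1 Introduction

In one-round multi-server computation, data owners send shares of their inputs to $N$ servers. The servers do not communicate, and a light decoder combines their answers linearly. This architecture appears in homomorphic secret sharing (Boyle et al., 2018), coded computing (Soleymani et al., 2021) and private inference with correlated queries (Ehteram et al., 2020). Its main limitation is nonlinearity. Multiplying $M$ inputs exactly, with perfect secrecy against $T$ colluding servers, is possible if and only if $N>MT$ (Ben-Or et al., 1988; Barkol et al., 2010). Most models in machine learning have high or infinite degree.

Differential Privacy (Dwork et al., 2006) allows fewer servers at the cost of some error. Cadambe et al. (2023) found the exact trade-off for two multiplicands. Hu and Cadambe (2026) studied $M$ multiplicands and found it for $(M-1)T<N\le MT$. For $N=T+1$ they gave upper and lower bounds that agree in the limit $\epsilon\to0$ but leave a gap in general. The range $T<N\le(M-1)T$ was thus unresolved. For a fixed set of servers, this range contains every sufficiently long product.

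In this work, we close the gap by building on an idea of Bellet et al. (2025). To analyze decentralized learning, they write an attacker's view as $AG+BZ$ and measure its information through the orthogonal projection $B^\dagger B$. They handle adaptivity by exposing orthogonal components in causal order. Our problem has several attackers, whose projections need not commute, and we need a lower bound on error. We process the inputs in order and let the components already exposed decide *which attacker's projection* is applied next. The resulting components stay orthogonal, and their total weight is exactly the optimal error. Our contributions are the following:

1. We prove a sharp inequality for the distance from a tensor to a sum of tensor-product subspaces (Theorem 3).
2. We determine the optimal error of differentially private secure multiplication for all $N$, $T$, $M$ and $\epsilon$ (Theorem 4).
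3. We extend this characterization to arbitrary encoders, server computations and collusion structures (Theorem 6).
4. We find the optimal error for every square-integrable function of Gaussian or binary data (Theorem 8), and the optimal variance of unbiased protocols for polynomials (Corollary 9).

## 2 Related work

**Differentially private secure multiplication.** The closest works are Cadambe et al. (2023) and Hu and Cadambe (2026), whose model we adopt in Section 3. Layering noises of very different magnitudes is their idea, and our Algorithm 1 is such a layered polynomial encoder, tuned to work for every $N$. The main new ingredient in Theorem 4 is the lower bound. Kairouz et al. (2015) proved that randomized response is optimal for multi-party computation on bits when all messages are public. That situation corresponds to a single coalition containing every server in our binary setting.

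**Secret sharing and coded computing.** Barkol et al. (2010) showed that $M$ secrets can be multiplied perfectly if and only if no $M$ coalitions cover the servers. The same covering number controls our trade-offs. Algorithm 2 uses replicated secret sharing (Ito et al., 1987) and the standard way of multiplying replicated shares (Maurer, 2006). Real-valued polynomial codes were studied by Soleymani et al. (2021), and under DP constraints by Sharma et al. (2026). Ehteram et al. (2020) train servers to answer correlated noisy queries. These works study particular families of schemes, whereas Theorem 8 optimizes over all Gaussian noise correlations and all server functions.

**Matrix mechanisms.** Denisov et al. (2022) used rotation invariance to show that Gaussian matrix mechanisms remain private under adaptive inputs. Bellet et al. (2025) extended this to the rectangular, rank-deficient views of attackers with partial information. They consider protocols whose observable quantities are linear in the gradients and the noise. They do not study nonlinear computation on shares or lower bounds on accuracy.

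## 3 Background: Private Secure Multiplication

In this section, we recall the privacy notions and state the open problem.

**Definition 1 (DP and Gaussian DP; Dwork et al., 2006; Dong et al., 2022).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]$ for all neighbors $x,x'$ and all events $O$. It is $\mu$-GDP if, for all neighbors, the pair of laws of $\mathcal M(x)$ and $\mathcal M(x')$ is a randomized post-processing of the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$.

Real numbers or vectors are neighbors when $\|x-x'\|_2\le1$. The two values of a bit are always neighbors. Throughout, $\epsilon,\mu>0$.

Geng and Viswanath (2016) proved that, among real noises $R$ for which $x\mapsto x+R$ is $\epsilon$-DP, the least value of $\mathbb ER^2$ is
$$\sigma_\epsilon^2=\frac{2^{-2/3}e^{-2\epsilon/3}(1+e^{-\epsilon})^{2/3}+e^{-\epsilon}}{(1-e^{-\epsilon})^2}.$$
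It is attained by a symmetric *staircase* distribution. We use the formula only for its continuity in $\epsilon$.

**Definition 2 (Scalar multiplication scheme).** Let $1\le T\le N$, and let $X_1,\dots,X_M$ be independent and centered, with variance $\eta>0$.

- Server $j$ receives $Y_{ij}=X_i+R_{ij}$ for each $i$. The noise vectors $(R_{ij})_{j\le N}$ are square-integrable, independent across $i$, and independent of the inputs.
- Server $j$ returns $\prod_iY_{ij}$, and the decoder outputs an affine combination $\Psi$ of the answers.
- For every $i$ and every set $S$ of at most $T$ servers, $x\mapsto(x+R_{ij})_{j\in S}$ is $\epsilon$-DP.

The problem is to find the infimum of $\mathbb E(\Psi-\prod_iX_i)^2$ over all such schemes. With one input and one server, the answer is $\alpha\eta$, where
$$\alpha=\frac{\sigma_\epsilon^2}{\eta+\sigma_\epsilon^2}.\tag{1}$$

## 4 Colluding Servers as Orthogonal Projections

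In this section, we turn the problem into one about subspaces. We first treat the smallest open case and then state the general inequality.

### 4.1 Warm-up: three inputs and two coalitions

Take $M=3$, and suppose that two coalitions $S_1,S_2$ cover the servers.

**Attacker knowledge.** By independence, a product of variables attached to different inputs is a tensor product in $L^2$. For a given input, let $P_g$ project onto the span of the constants and the shares held by $S_g$, and let $Q_g=I-P_g$. Privacy forces $\|Q_gX_i\|^2\ge\alpha\eta$. For this warm-up, assume equality.

**Unreachable components.** A tensor product of operators with a factor $Q_g$ annihilates every answer from $S_g$. Hence $Q_2\otimes Q_1\otimes I$ annihilates $\Psi$, and the relative error is at least $\alpha^2$. We cannot simply add the bounds from other placements of $Q_1$ and $Q_2$, because the corresponding components are not orthogonal.

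Instead, we keep testing against $S_2$ until a factor $Q_2$ appears, and only then move to $S_1$:
$$\Pi=Q_2\otimes Q_1\otimes I\;+\;Q_2\otimes P_1\otimes Q_1\;+\;P_2\otimes Q_2\otimes Q_1 .$$
Any two terms first differ at a position where one has $P_g$ and the other has $Q_g$, for the same $g$. So $\Pi$ is an orthogonal projection. It annihilates $\Psi$ and retains a fraction
$$\alpha^2+2\alpha^2(1-\alpha)=\Pr[\mathrm{Bin}(3,\alpha)\ge2]$$
of the squared norm of $X_1X_2X_3$.

### 4.2 General formulation

To cover targets other than products, we replace the number $\alpha$ by an operator.

**Theorem 3 (Adaptive projection inequality).** For $i=1,\dots,d$, let $H_i$ be a real Hilbert space with a finite-dimensional subspace $\mathcal X_i$. Let $V_{i,1},\dots,V_{i,m}\subseteq H_i$ be closed subspaces with orthogonal projections $P_{i,g}$. Suppose that operators $0\preceq\Lambda_i\preceq I$ on $\mathcal X_i$ satisfy
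$$\|(I-P_{i,g})x\|^2\ge\langle x,\Lambda_ix\rangle\qquad\text{for all }x\in\mathcal X_i\text{ and all }g .$$
For $J\subseteq[d]$, set $\Lambda_i^J=\Lambda_i$ if $i\in J$ and $\Lambda_i^J=I-\Lambda_i$ otherwise. Then, for all $f\in\bigotimes_i\mathcal X_i$ and $v_g\in\bigotimes_iV_{i,g}$,
$$\Big\|f-\sum_{g=1}^mv_g\Big\|^2\ge\langle f,\mathcal Bf\rangle,\qquad\mathcal B=\sum_{|J|\ge m}\ \bigotimes_{i=1}^d\Lambda_i^J .$$

The proof is in Appendix A. If $\Lambda_ix_i=\lambda_ix_i$ for each $i$, then
$$\mathcal B\bigotimes_ix_i=\Pr\Big[\sum_i\mathrm{Ber}(\lambda_i)\ge m\Big]\bigotimes_ix_i .\tag{2}$$
Here and below, Bernoulli and binomial variables in a sum are independent. We can now solve the problem of Section 3.

**Theorem 4 (Secure multiplication).** For all $M\ge1$, $1\le T\le N$ and $\epsilon>0$, the infimum of the mean squared error over scalar multiplication schemes is
$$\eta^M\sum_{r=\lceil N/T\rceil}^{M}\binom Mr\alpha^r(1-\alpha)^{M-r},$$
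with $\alpha$ as in (1).

The proof is in Appendix B. The sum is empty when $N>MT$. It equals the previously known value $(\alpha\eta)^M$ when $(M-1)T<N\le MT$. In every regime, additional servers help only when they increase $\lceil N/T\rceil$.

## 5 More General Trade-offs for Private Computation

Definition 2 restricts the shares, the servers' computation, the coalitions and the target. In this section, we relax these restrictions. Proofs are in Appendices C and D.

**Definition 5 (Additive protocol).** A *trust model* is a family $\mathcal C$ of subsets of $[N]$, called coalitions, whose union is $[N]$. Its *cover number* $m$ is the least number of coalitions needed to cover $[N]$. In an *additive protocol*, each server returns an arbitrary square-integrable function of its shares, and the output $\Psi$ is the sum of the answers.

When any $T$ servers may collude, $m=\lceil N/T\rceil$. A *local encoder* for $X_i$ is any randomized map from $X_i$ to $N$ shares in arbitrary measurable spaces, with randomness independent of the other encoders. It is *$\epsilon$-private* if the shares held by each coalition form an $\epsilon$-DP mechanism.

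**Theorem 6 (Arbitrary encoders).** Let $X_1,\dots,X_M$ be independent real variables with $\mathbb EX_i^2=\eta_i\in(0,\infty)$, and define
$$\alpha_i=\frac1{\eta_i}\ \inf_{\mathcal M\ \epsilon\text{-DP}}\mathbb E\big(X_i-\mathbb E[X_i\mid\mathcal M(X_i)]\big)^2 .$$
Over additive protocols with $\epsilon$-private local encoders,
$$\inf\mathbb E\Big(\Psi-\prod_iX_i\Big)^2=\Big(\prod_i\eta_i\Big)\Pr\Big[\sum_i\mathrm{Ber}(\alpha_i)\ge m\Big].$$

Long shares and nonlinear servers can therefore improve only the single-input constants. We next consider general targets $F(X)$.

**Definition 7 (Gaussian and binary settings).**

- *Gaussian.* The input is $X\sim\mathcal N(0,\mathrm{diag}(\eta_1,\dots,\eta_M))$ with $\eta_i>0$. Server $j$ receives $A_jX+B_jZ$, where the matrices are arbitrary and $Z$ is an independent standard Gaussian vector. The view of each coalition must be $\mu$-GDP. Set $G_i=X_i/\sqrt{\eta_i}$ and $\alpha_i=1/(1+\mu^2\eta_i)$, and let $\nu$ range over $\mathbb N_0^M$.
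- *Binary.* The input is uniform on $\{-1,1\}^M$ and is shared by arbitrary $\epsilon$-private local encoders. Set $G_i=X_i$ and $\alpha_i=1-\tanh^2(\epsilon/2)$, and let $\nu$ range over $\{0,1\}^M$.

The Gaussian setting allows noise correlation across both servers and coordinates. After a rotation, it covers any nondegenerate input covariance. Some restriction on its encoder is necessary, since an unrestricted encoder that sees all of $X$ could share $F(X)$ itself.

Let $h_0=1,\ h_1(x)=x,\ h_2,\dots$ be the orthonormal Hermite polynomials, and let $h_\nu(x)=\prod_ih_{\nu_i}(x_i)$. In both settings, a square-integrable target has an orthonormal expansion $F(X)=\sum_\nu f_\nu h_\nu(G)$. In the binary setting this is the Fourier expansion.

**Theorem 8 (Arbitrary functions).** In both settings, for every trust model and every square-integrable $F$, the infimum of $\mathbb E(\Psi-F(X))^2$ over private additive protocols is
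$$\mathrm{OPT}(F)=\sum_\nu f_\nu^2\,b_\nu,\qquad b_\nu=\Pr\Big[\sum_{i=1}^M\mathrm{Bin}(\nu_i,\alpha_i)\ge m\Big].$$

Gradient methods and moment estimators average many evaluations, so they often require unbiased outputs.

**Corollary 9 (Unbiased protocols).** In both settings, let $F$ be a polynomial. Among private additive protocols with $\mathbb E[\Psi\mid X]=F(X)$, the infimum of the mean squared error is $\sum_\nu f_\nu^2\,b_\nu/(1-b_\nu)$.

**Remark 10 (Polynomial decoders).** Suppose that servers return finite vectors and the decoder applies a polynomial of degree at most $D$, each of whose monomials is square-integrable. Let $m_D$ be the least number of coalitions such that every set of at most $D$ servers lies inside one of them. If $m_D$ is finite, Theorems 6 and 8 hold with $m_D$ in place of $m$ (Appendix D.4).

## 6 Optimal Protocols with Correlated Noise

In this section, we describe the protocols that approach the bounds. Both split each input into a private release $U_i$ and a residual $W_i$. They then recover the terms of the target that have degree less than $m$ in the residuals.

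In the scalar model, a single number must carry both parts. This is done by placing them at different magnitudes.

> **Algorithm 1: Layered scalar shares**
>
> **Parameters:** $0<\epsilon'<\epsilon$, $\lambda>1$, $\zeta\in(0,1)$. Set $k=\min\{\lceil N/T\rceil-1,\,M\}$ and $\alpha'=\lambda^2\sigma_{\epsilon'}^2/(\eta+\lambda^2\sigma_{\epsilon'}^2)$.
>
> 1. Owner $i$ draws $R_i$ as $\lambda$ times the staircase noise for $\epsilon'$, and independent standard Laplace variables $L_{it}$. It sends server $j$ the value at $s=j$ of
> $$Y_i(s)=X_i+R_i+\zeta^{M+1}\sum_{t=1}^{T-1}L_{it}s^t+\zeta^{M+2}R_is^T .$$
> 2. Server $j$ returns $\prod_iY_i(j)$.
> 3. For $r=0,\dots,k$, the decoder takes the divided difference of order $rT$ of the answers at $1,\dots,rT+1$. It divides this by $\zeta^{(M+2)r}$ to obtain $\hat e_r$.
> 4. The output is the sum of the coefficients of $z^0,\dots,z^k$ in $\sum_{r\le k}(-z)^r(1-\alpha'+\alpha'z)^{M-r}\hat e_r$.

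When shares may be vectors, the two parts can be sent separately.

> **Algorithm 2: Release and share the residual**
>
> **Input:** $U,W\in\mathbb R^M$, a scale $\tau$, and a polynomial $q_U(w)$ of degree less than $m$ whose coefficients are functions of $U$.
>
> 1. For each $S\in\mathcal C$, draw $L_S\in\mathbb R^M$ with independent standard coordinates, which are Gaussian for GDP and Laplace for DP. Let $\bar L$ be the average of the $L_S$, and form the pieces
> $$W^S=W/|\mathcal C|+\tau(L_S-\bar L).$$
> 2. Send server $j$ the vector $U$ and every piece $W^S$ with $j\notin S$.
> 3. Expand $q_U(\sum_SW^S)$ into monomials in the pieces. Assign each term to one server that holds all of its pieces.
> 4. Each server returns the sum of its terms.

**Lemma 11.** Algorithm 2 is well defined and outputs $q_U(W)$. For each $i$, the $i$-th coordinates of the shares of a coalition $S$ are a randomized post-processing of $(U_i,\,W_i-\tau L_{S,i})$, with randomness independent across $i$.

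The proof is in Appendix C. For Theorem 8, the encoder does not depend on $F$, so one set of shares can be used to evaluate any number of models.

## 7 Examples

In this section, we evaluate the formulas on common targets. The Gaussian examples take $\eta_i=1$, so that $\alpha=1/(1+\mu^2)$.

**Long products.** By Theorem 4 and Hoeffding's inequality, for any $\gamma>0$ the optimal relative error is

- at least $1-e^{-2\gamma^2M}$ if $\lceil N/T\rceil\le(\alpha-\gamma)M$;
- at most $e^{-2\gamma^2M}$ if $\lceil N/T\rceil\ge(\alpha+\gamma)M$.

DP thus moves the threshold on the number of servers from $MT$ to $\alpha MT$.

**Deep linear networks.** An entry of a product of $d$ independent Gaussian matrices is multilinear and homogeneous of degree $d$. Its optimal relative error is $\Pr[\mathrm{Bin}(d,\alpha)\ge m]$, whatever the widths.

**Lipschitz models.** Markov's inequality gives $b_\nu\le\alpha|\nu|/m$, and $\sum_\nu|\nu|f_\nu^2=\mathbb E\|\nabla F\|^2$. Hence, in any dimension,
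$$\mathrm{OPT}(F)\le\frac{\mathbb E\|\nabla F\|^2}{m(1+\mu^2)} .$$

**Exponential features.** For $F(x)=e^{\langle w,x\rangle}$, the normalized weights by degree are Poisson with mean $\|w\|^2$. By Poisson thinning,
$$\mathrm{OPT}(F)/\mathbb EF^2=\Pr[\mathrm{Poi}(\alpha\|w\|^2)\ge m]\le(\alpha\|w\|^2)^m/m! .$$

**Linear classifiers.** For $F(x)=\mathrm{sign}\langle w,x\rangle$ with $w\neq0$, the weight at degree $d$ is $\Theta(d^{-3/2})$ for odd $d$ and zero for even $d$ (O'Donnell, 2014). The tail $\Pr[\mathrm{Bin}(d,\alpha)\ge m]$ is at most $\min\{1,d\alpha/m\}$. By Chebyshev's inequality, it is at least $1/2$ once $d\alpha\ge8m$. Summing over $d$ gives
$$\mathrm{OPT}(F)=\Theta\Big(1/\sqrt{m(1+\mu^2)}\Big).$$
No noise correlation or choice of server functions gives a faster decay in $m$.

## 8 Conclusion

We determined the privacy–accuracy trade-off of one-round secure multiplication for all parameters, and extended it to general functions and trust models. In each case, the trust model enters only through its cover number.

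The results are infima, and the protocols need increasing numerical precision to approach them. Error is averaged over the stated input distributions, and privacy is required against the servers but not against the decoder. Finite-precision trade-offs remain open, as do general functions of inputs over larger alphabets with arbitrary encoders.

## A Proof of Theorem 3

For $1\le i\le d+1$ and $0\le g\le m$, we define an operator $\Pi_{i,g}$ on $H_i\otimes\dots\otimes H_d$, where the empty product is $\mathbb R$. Set $\Pi_{i,0}=I$, and set $\Pi_{d+1,g}=0$ for $g\ge1$. In the remaining cases, set
$$\Pi_{i,g}=P_{i,g}\otimes\Pi_{i+1,g}+(I-P_{i,g})\otimes\Pi_{i+1,g-1}.\tag{3}$$
On $\mathcal X_i\otimes\dots\otimes\mathcal X_d$, define
$$\mathcal B_{i,g}=\sum_{J\subseteq\{i,\dots,d\},\ |J|\ge g}\ \bigotimes_{l\ge i}\Lambda_l^J .$$
Then $\mathcal B_{i,0}=I$, and $\mathcal B_{d+1,g}=0$ for $g\ge1$. We prove three claims by downward induction on $i$. Each is immediate when $g=0$ or $i=d+1$.

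**Claim 1: $\Pi_{i,g}$ is an orthogonal projection.** By induction, both terms in (3) are orthogonal projections. Their product is zero because $P_{i,g}(I-P_{i,g})=0$.

**Claim 2: $\Pi_{i,g}$ annihilates $\bigotimes_{l\ge i}V_{l,h}$ for $1\le h\le g$.** By linearity and continuity, it suffices to consider $v\otimes v'$ with $v\in V_{i,h}$ and $v'\in\bigotimes_{l>i}V_{l,h}$. The first term of (3) annihilates it, since $\Pi_{i+1,g}v'=0$. For the second term, either $h<g$ and $\Pi_{i+1,g-1}v'=0$, or $h=g$ and $(I-P_{i,g})v=0$.

**Claim 3: the compression $\bar\Pi_{i,g}$ of $\Pi_{i,g}$ to $\bigotimes_{l\ge i}\mathcal X_l$ satisfies $\bar\Pi_{i,g}\succeq\mathcal B_{i,g}$.** The compression of an operator $O$ is $\iota^*O\iota$, where $\iota$ is the inclusion map. Let $Q$ be the compression of $I-P_{i,g}$ to $\mathcal X_i$. By assumption, $\Lambda_i\preceq Q\preceq I$. Tensor products of positive semidefinite operators are positive semidefinite. In particular, $\mathcal B_{i+1,g-1}-\mathcal B_{i+1,g}\succeq0$. Therefore
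$$
\begin{aligned}
\bar\Pi_{i,g}&=(I-Q)\otimes\bar\Pi_{i+1,g}+Q\otimes\bar\Pi_{i+1,g-1}\\
&\succeq(I-Q)\otimes\mathcal B_{i+1,g}+Q\otimes\mathcal B_{i+1,g-1}\\
&=I\otimes\mathcal B_{i+1,g}+Q\otimes(\mathcal B_{i+1,g-1}-\mathcal B_{i+1,g})\\
&\succeq I\otimes\mathcal B_{i+1,g}+\Lambda_i\otimes(\mathcal B_{i+1,g-1}-\mathcal B_{i+1,g})=\mathcal B_{i,g}.
\end{aligned}
$$

Applying the three claims to $\Pi=\Pi_{1,m}$ gives
$$\Big\|f-\sum_gv_g\Big\|^2\ge\Big\|\Pi\Big(f-\sum_gv_g\Big)\Big\|^2=\langle f,\Pi f\rangle\ge\langle f,\mathcal Bf\rangle.\qquad\blacksquare$$

## B Proof of Theorem 4

Let $m=\lceil N/T\rceil$.

### B.1 Lower bound

Partition the servers into sets $S_1,\dots,S_m$ of size at most $T$. Let $H_i$ be the space of square-integrable functions of $X_i$ and its noise vector. By independence, multiplication identifies $\bigotimes_iH_i$ isometrically with the $L^2$ space of all these variables. Take
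$$\mathcal X_i=\mathrm{span}(X_i),\qquad V_{i,g}=\mathrm{span}(1,\ Y_{ij}:j\in S_g).$$

Every element of $V_{i,g}$ has the form $aX_i+R'$, where $a=\sum_{j\in S_g}c_j$ and $R'=c_0+\sum_{j\in S_g}c_jR_{ij}$. If $a\ne0$, then $x\mapsto x+R'/a$ is a post-processing of the view of $S_g$, so it is $\epsilon$-DP. Thus $\mathbb ER'^2\ge a^2\sigma_\epsilon^2$, which also holds when $a=0$. Since $X_i$ is centered and independent of $R'$,
$$\mathbb E(X_i-aX_i-R')^2\ge(1-a)^2\eta+a^2\sigma_\epsilon^2\ge\frac{\eta\sigma_\epsilon^2}{\eta+\sigma_\epsilon^2}=\alpha\eta .$$
So the hypothesis of Theorem 3 holds with $\Lambda_i=\alpha I$.

Grouping the answers by coalition, and putting the constant term in the first group, writes $\Psi=\sum_gv_g$ with $v_g\in\bigotimes_iV_{i,g}$. Theorem 3 and (2) give
$$\mathbb E\Big(\Psi-\prod_iX_i\Big)^2\ge\eta^M\Pr[\mathrm{Bin}(M,\alpha)\ge m].$$

### B.2 Privacy of Algorithm 1

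Fix $\epsilon'$ and $\lambda$. Consider one owner with input $x$, and drop the index $i$. By post-processing, it suffices to treat coalitions $S$ of size exactly $T$.

Let $\sum_{t=0}^{T-1}c_ts^t$ be the polynomial that agrees with $s^T$ on $S$. Put $\kappa=1+\zeta^{M+2}c_0$, and take $\zeta$ small enough that $\kappa\lambda\ge1$. Define
$$O_0=x+\kappa R,\qquad O_t=L_t-\zeta c_tx/\kappa\quad(1\le t<T).$$
Using $R=(O_0-x)/\kappa$, we obtain, for $s\in S$,
$$Y(s)=O_0+\zeta^{M+1}\sum_{t=1}^{T-1}(L_t+\zeta c_tR)s^t=O_0+\zeta^{M+1}\sum_{t=1}^{T-1}\big(O_t+\zeta c_tO_0/\kappa\big)s^t .$$
The view is therefore a function of $O_0,\dots,O_{T-1}$, which are independent for fixed $x$.

Since $\kappa\lambda\ge1$, the variable $O_0$ is $\epsilon'$-DP. Each other $O_t$ is a Laplace mechanism with privacy parameter $\zeta|c_t|/\kappa$. By composition, the view is $(\epsilon'+O(\zeta))$-DP. There are finitely many coalitions, so the scheme is $\epsilon$-DP for all small enough $\zeta$.

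### B.3 Accuracy of Algorithm 1

The decoder is linear, and it uses $kT+1\le(m-1)T+1\le N$ answers. Set $U_i=X_i+R_i$ and
$$e_r=\sum_{|J|=r}\ \prod_{i\in J}R_i\prod_{i\notin J}U_i .$$

**Recovering $e_r$.** The divided difference of order $rT$ annihilates polynomials of degree less than $rT$ and maps $s^{rT}$ to $1$. Expand $\prod_iY_i(s)$, and consider a term in which exactly $l$ factors are perturbations, that is, summands of $Y_i(s)$ other than $U_i$.

- If $l<r$, or if $l=r$ and some perturbation is a Laplace term, the degree in $s$ is less than $rT$. The term is annihilated.
- The remaining terms with $l=r$ add up to $\zeta^{(M+2)r}s^{rT}e_r$.
- Each term with $l>r$ contributes $O(\zeta^{(M+1)(r+1)})$ in $L^2$.

Thus $\|\hat e_r-e_r\|=O(\zeta^{M+1-r})$. This tends to zero with $\zeta$ because $r\le M$.

**The limiting output.** Let $W_i=X_i-(1-\alpha')U_i=\alpha'U_i-R_i$. Then
$$\prod_i\big((1-\alpha')U_i+zW_i\big)=\sum_{r=0}^M(-z)^r(1-\alpha'+\alpha'z)^{M-r}e_r .$$
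Only $e_0,\dots,e_k$ affect the coefficients of $z^0,\dots,z^k$. As $\zeta\to0$, the output therefore converges in $L^2$ to $\sum_{|J|\le k}\Theta_J$, where
$$\Theta_J=\prod_{i\in J}W_i\prod_{i\notin J}(1-\alpha')U_i .$$

The sum of all the $\Theta_J$ is $\prod_iX_i$. The definition of $\alpha'$ gives
$$\mathbb E[U_iW_i]=0,\qquad\mathbb EW_i^2=\alpha'\eta,\qquad(1-\alpha')^2\,\mathbb EU_i^2=(1-\alpha')\eta .$$
By independence across inputs, the $\Theta_J$ are orthogonal. The limiting error is thus
$$\eta^M\Pr[\mathrm{Bin}(M,\alpha')>k]=\eta^M\Pr[\mathrm{Bin}(M,\alpha')\ge m].$$
Letting $\epsilon'\uparrow\epsilon$ and $\lambda\downarrow1$ gives $\alpha'\to\alpha$. $\blacksquare$

## C Proofs of Lemma 11 and Theorem 6

### C.1 Proof of Lemma 11

The pieces sum to $W$. A monomial of degree less than $m$ uses pieces indexed by at most $m-1$ coalitions. Some server belongs to none of these coalitions, and that server holds all the pieces. So step 3 is possible, and the output is $q_U(W)$.

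No member of $S$ receives $W^S$. For $S'\ne S$,
$$W^{S'}=\frac{W-\tau L_S}{|\mathcal C|}+\tau L_{S'}-\frac\tau{|\mathcal C|}\sum_{S''\ne S}L_{S''}.$$
The masks other than $L_S$ are independent of $(U,W,L_S)$ and have independent coordinates. This proves the second statement. $\blacksquare$

### C.2 Proof of Theorem 6

**Lower bound.** Fix a cover $S_1,\dots,S_m$. Let $H_i$ be the $L^2$ space of $X_i$ and its shares. Let $V_{i,g}$ be the subspace of functions of the shares of $X_i$ held by $S_g$. Then $P_{i,g}$ is a conditional expectation. By independence, $\bigotimes_iV_{i,g}$ is the space of all square-integrable functions of the view of $S_g$.

Assigning each server to one $S_g$ that contains it gives $\Psi=\sum_gv_g$ with $v_g\in\bigotimes_iV_{i,g}$. By the definition of $\alpha_i$, Theorem 3 applies with $\mathcal X_i=\mathrm{span}(X_i)$ and $\Lambda_i=\alpha_iI$. The bound follows from (2).

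**Leaving room for the masks.** We show that $\alpha_i$ is approached by mechanisms whose privacy parameter is strictly below $\epsilon$. Fix $\delta>0$. Choose an $\epsilon$-DP mechanism $\mathcal M$ and a bounded function $\psi$ such that
$$\mathbb E\big(X_i-\psi(\mathcal M(X_i))\big)^2\le(\alpha_i+\delta)\eta_i .$$
For an integer $n\ge1$ and $t\in(0,1)$, define $\mathcal M'$ as follows. With probability $t$, it runs $\mathcal M$ on $0$. Otherwise it runs $\mathcal M$ on the input clipped to $[-n,n]$. By dominated convergence, the error of $\psi$ under $\mathcal M'$ is at most $(\alpha_i+2\delta)\eta_i$ when $n$ is large and $t$ is small.

Fix an event and two neighbors $x,x'$. Let $p$, $p'$ and $p_0$ be the probabilities of the event under $\mathcal M$ at the two clipped inputs and at $0$. Then $p\le e^\epsilon p'$ and $p'\le e^{n\epsilon}p_0$. Hence $\pi'=(1-t)p'+tp_0$ satisfies $\pi'\le e^{n\epsilon}p_0$, and
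$$(1-t)p+tp_0\le e^\epsilon\pi'-(e^\epsilon-1)tp_0\le\big(e^\epsilon-(e^\epsilon-1)te^{-n\epsilon}\big)\pi' .$$
So $\mathcal M'$ is $\epsilon'$-DP for some $\epsilon'<\epsilon$.

**Upper bound.** Run Algorithm 2 with $U_i=\mathbb E[X_i\mid\mathcal M'(X_i)]$, $W_i=X_i-U_i$ and
$$q_U(w)=\sum_{|J|<m}\ \prod_{i\in J}w_i\prod_{i\notin J}U_i .$$
By Lemma 11, a coalition's shares of $X_i$ are a post-processing of $(U_i,\,X_i-\tau L_{S,i})$. This pair is $(\epsilon'+1/\tau)$-DP, and hence $\epsilon$-DP for large $\tau$.

Each term computed by a server is a product of independent square-integrable factors, one per input, so it is square-integrable. Since $U_i$ and $W_i$ are orthogonal, the error is
$$\Big(\prod_i\eta_i\Big)\Pr\Big[\sum_i\mathrm{Ber}(\alpha_i')\ge m\Big],\qquad\alpha_i'=\mathbb EW_i^2/\eta_i\in[\alpha_i,\alpha_i+2\delta].$$
Letting $\delta\to0$ completes the proof. $\blacksquare$

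## D Proofs of Theorem 8 and Its Consequences

### D.1 Lower bounds

Fix a cover $S_1,\dots,S_m$. As before, write $\Psi=\sum_gv_g$, where $v_g$ is a square-integrable function of the view of $S_g$.

**Binary setting.** Use the spaces $H_i$ and $V_{i,g}$ of Appendix C.2, with $\mathcal X_i=\mathrm{span}(1,X_i)$. By DP, the posterior odds of $X_i$ given a coalition's shares lie in $[e^{-\epsilon},e^\epsilon]$ almost surely. Hence $|P_{i,g}X_i|\le\tanh(\epsilon/2)$, and
$$\|(I-P_{i,g})(a+cX_i)\|^2=c^2\big(1-\|P_{i,g}X_i\|^2\big)\ge c^2\alpha_i .$$
Theorem 3 applies with $\Lambda_i1=0$ and $\Lambda_iX_i=\alpha_iX_i$. By (2), $\mathcal Bh_\nu(G)=b_\nu h_\nu(G)$. The error is therefore at least $\sum_\nu f_\nu^2b_\nu$.

**Gaussian setting: attacker knowledge.** Write the view of $S_g$ as $AX+BZ$. If $Av\notin\mathrm{range}(B)$ for some unit vector $v$, the views at $0$ and $v$ have disjoint supports, which contradicts GDP. So $A=BC$ for some matrix $C$.

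As in Bellet et al. (2025, Theorem 8), we pass to the row space of $B$. Multiplication by $B^\dagger$ in one direction and by $B$ in the other shows that the view is equivalent to
$$KX+B^\dagger BZ,\qquad K=B^\dagger BC .$$
This is a standard Gaussian vector on the row space, shifted by $KX$. Thus $\mu$-GDP forces $K^\top K\preceq\mu^2I$. With $\Sigma=\mathrm{diag}(\eta_i)$, the covariance of $G$ given the view is
$$\big(I+\Sigma^{1/2}K^\top K\Sigma^{1/2}\big)^{-1}\succeq(I+\mu^2\Sigma)^{-1}=\mathrm{diag}(\alpha_i).\tag{4}$$

Let $H$ be the linear span of the coordinates of $G$ and $Z$, and let $\mathcal X$ be the span of the $G_i$. Let $V_g$ be the span of the coordinates of the view of $S_g$, with projection $P_g$. Define $\Lambda G_i=\alpha_iG_i$. Gaussian conditional expectations are linear projections, so (4) says that
$$\|(I-P_g)x\|^2\ge\langle x,\Lambda x\rangle\qquad\text{for all }x\in\mathcal X .$$

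**Gaussian setting: nonlinear functions.** We use the Wiener chaos decomposition (Janson, 1997, Chapters 2–4). It gives a linear isometry $\Xi\mapsto(\Xi^{(d)})_{d\ge0}$ from $L^2(\sigma(H))$ into $\bigoplus_dH^{\otimes d}$ with two properties.

- If $\Xi$ is measurable with respect to a subspace $V\subseteq H$, then $\Xi^{(d)}\in V^{\otimes d}$ for all $d$.
- The variable $h_\nu(G)$ maps to a unit vector $t_\nu\in\mathcal X^{\otimes|\nu|}$ proportional to the symmetrization of $\bigotimes_iG_i^{\otimes\nu_i}$.

For each $d\ge1$, apply Theorem 3 with every factor equal to $(H,\mathcal X,(V_g)_g,\Lambda)$. Every elementary tensor appearing in $t_\nu$ contains $G_i$ exactly $\nu_i$ times, so (2) gives $\mathcal Bt_\nu=b_\nu t_\nu$. Since the $t_\nu$ are orthonormal and $b_0=0$,
$$\mathbb E(F-\Psi)^2\ge\sum_{d\ge1}\Big\|\sum_{|\nu|=d}f_\nu t_\nu-\sum_gv_g^{(d)}\Big\|^2\ge\sum_\nu f_\nu^2b_\nu .$$

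### D.2 Upper bounds

Choose $0<\mu'<\mu$ or $0<\epsilon'<\epsilon$, and define $\alpha_i'$ and $b_\nu'$ from this smaller parameter. The releases are as follows.

- In the Gaussian setting, $U_i=\sqrt{\alpha_i'}\,(\mu'X_i+Z_i)$, with independent standard Gaussians $Z_i$.
- In the binary setting, $U_i=X_i$ with probability $e^{\epsilon'}/(1+e^{\epsilon'})$, and $U_i=-X_i$ otherwise.

In both settings, define $W_i$ by
$$G_i=\sqrt{1-\alpha_i'}\,U_i+\sqrt{\alpha_i'}\,W_i .$$
In the Gaussian setting, $U_i$ and $W_i$ are independent standard Gaussians. In the binary setting, $1,U_i,W_i$ are orthonormal. In either case, the variables $h_{\nu-\beta}(U)h_\beta(W)$, indexed by pairs $\beta\le\nu$, are orthonormal, and
$$h_\nu(G)=\sum_{\beta\le\nu}\sqrt{p_\nu(\beta)}\;h_{\nu-\beta}(U)\,h_\beta(W),\qquad p_\nu(\beta)=\prod_i\Pr[\mathrm{Bin}(\nu_i,\alpha_i')=\beta_i].\tag{5}$$
For bits, (5) is the expansion of a product. For Gaussians, it follows by comparing coefficients in the generating function $e^{tx-t^2/2}=\sum_nh_n(x)t^n/\sqrt{n!}$.

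Run Algorithm 2 with
$$q_U(w)=\sum_{|\beta|<m}c_\beta(U)h_\beta(w),\qquad c_\beta=\sum_{\nu\ge\beta}f_\nu\sqrt{p_\nu(\beta)}\,h_{\nu-\beta}.$$

**Admissibility.** Each series $c_\beta(U)$ converges in $L^2$, and the pieces have moments of all orders. In the Gaussian setting, $U$ is independent of the pieces. In the binary setting, $c_\beta$ is bounded. In both cases the answers are square-integrable. The Gaussian shares are linear in $X$ and in Gaussian noise, and the binary encoders are local, as required.

**Privacy.** By Lemma 11, the view of $S$ is a post-processing of the pairs $\big(U_i,\ G_i-\tau\sqrt{\alpha_i'}\,L_{S,i}\big)$. In the Gaussian setting, these are jointly GDP with parameter
$$\Big(\mu'^2+\max_i\frac1{\tau^2\alpha_i'\eta_i}\Big)^{1/2}.$$
In the binary setting, the $i$-th pair is DP with parameter $\epsilon'+2/(\tau\sqrt{\alpha_i'})$. Both are within budget for large $\tau$.

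**Accuracy.** By (5) and orthonormality, the error is
$$\sum_\nu f_\nu^2\sum_{\beta\le\nu,\ |\beta|\ge m}p_\nu(\beta)=\sum_\nu f_\nu^2b_\nu' .$$
As $\mu'\uparrow\mu$ or $\epsilon'\uparrow\epsilon$, this tends to $\sum_\nu f_\nu^2b_\nu$ by dominated convergence. Theorem 8 follows. $\blacksquare$

### D.3 Proof of Corollary 9

We have $b_\nu<1$ because each $\alpha_i<1$ and $m\ge1$. Define the finite sums
$$F^\sharp=\sum_\nu\frac{f_\nu}{1-b_\nu}h_\nu(G),\qquad s=\sum_\nu\frac{f_\nu^2}{1-b_\nu}.$$
Let $\Psi$ be the output of an unbiased private protocol. Then $\langle\Psi,F^\sharp\rangle=\langle F,F^\sharp\rangle=s$. Applying Theorem 8 to the same protocol with target $F^\sharp$ gives
$$\|F^\sharp\|^2-2s+\|\Psi\|^2\ge\sum_\nu\frac{f_\nu^2b_\nu}{(1-b_\nu)^2}=\|F^\sharp\|^2-s .$$
Thus $\|\Psi\|^2\ge s$. By unbiasedness, the error is
$$\|\Psi\|^2-\|F\|^2\ge\sum_\nu\frac{f_\nu^2b_\nu}{1-b_\nu}.$$

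Conversely, run the protocol of Appendix D.2 on the target with coefficients $f_\nu/(1-b_\nu')$. By (5), its output satisfies $\langle\Psi,h_\nu(G)\rangle=f_\nu$ for every $\nu$, so $\mathbb E[\Psi\mid X]=F(X)$. It also satisfies $\|\Psi\|^2=\sum_\nu f_\nu^2/(1-b_\nu')$. Letting $b_\nu'\to b_\nu$ completes the proof. $\blacksquare$

### D.4 Proof of Remark 10

Fix $m_D$ coalitions such that every set of at most $D$ servers lies inside one of them. Each monomial of the decoder involves at most $D$ servers, so it is a function of the view of one of these coalitions. Hence $\Psi=\sum_{g\le m_D}v_g$, and the lower bounds of Appendices C.2 and D.1 apply with $m_D$ in place of $m$.

For the upper bounds, take $q_U$ of degree less than $m_D$ in Algorithm 2. Each term uses pieces indexed by fewer than $m_D$ coalitions. By minimality of $m_D$, some nonempty set of at most $D$ servers lies inside none of these coalitions. Every piece in the term is then held by a member of this set. The term is therefore a product of at most $D$ factors, each computable by one server. The servers send these factors, and the decoder multiplies them and adds up the terms. The encoder is unchanged and the output is $q_U(W)$, so the privacy and error calculations carry over. $\blacksquare$
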